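\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\fr}[1]{(\ref{#1})}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large{\bf Sign bits are asymptotically sufficient in anisotropic functional
deconvolution with long-memory errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that in the anisotropic functional deconvolution model only the signs of the
observations are recorded, possibly on a sparse subgrid. With independent Gaussian errors
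this wastes a fixed share of the information. We show that with long-memory errors it may
waste none: the signs are asymptotically sufficient, so the one-bit experiment is
asymptotically equivalent, in Le Cam's sense, to the full one. We determine the distance
from sufficiency, up to a logarithmic factor, in terms of the numbers of profiles, samples
and recorded bits. It is governed by the weakest memory, provided that a positive fraction
of the profiles share it. For one profile, fractional Gaussian noise of Hurst index $H>1/2$
and a blurred signal of smoothness $s>1/2$, the signs of all observations are asymptotically
sufficient if and only if $s>(1-H)/(2H-1)$. Whether or not this holds, they attain the exact
asymptotic minimax risk of the full data over Sobolev balls.

\medskip
{\bf Keywords and phrases: Anisotropic functional deconvolution, asymptotic equivalence,
long memory, minimax risk, one-bit quantization, sufficiency}

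\medskip
{\bf AMS (2000) Subject Classification: 62B15, 62G08, 62G20, 62M10}
\end{abstract}

\section{Introduction.}

Consider an unknown periodic function $f$ on $[0,1]^2$, blurred along each of $M$ profiles
by a known kernel $g$ and sampled with noise:
\begin{equation}\label{model}
Y_{il}=\theta_{il}+\xi_{il},\qquad
\theta_{il}=\int_0^1f(u,x_l)g(t_i-u,x_l)\,du,\qquad 1\le i\le N,\ \ 1\le l\le M .
\end{equation}
Here $t_i=i/N$, $x_l=l/M$, and the vectors $(\xi_{il})_{i\le N}$ are independent, centered
and Gaussian, with known covariance matrices $\Sigma_l$. Suppose that the instrument keeps
every $d$-th sample, and stores only its sign:
\begin{equation}\label{signs}
S_{il}=\operatorname{sign}(Y_{il}),\qquad i=d,2d,\dots,nd,\qquad n=\lfloor N/d\rfloor,
\qquad 1\le l\le M .
\end{equation}
We call $d,2d,\dots,nd$ the recorded sites. The main case is $d=1$. Model \fr{model} comes
from seismic inversion, where \fr{signs} is known as sign-bit recording (O'Brien et
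al.~(1982)). We ask how much information about $f$ is lost when $Y$ is replaced by $S$.

Write $e_m(t)=\exp(2\pi\sqrt{-1}\,mt)$. Let $|\cdot|$ be the Euclidean norm and $\preceq$ the
usual order on symmetric matrices. Long memory enters through the following condition.

\medskip\noindent
{\bf Assumption A.1.} Let $\alpha_l\in[\alpha_0,1]$, where $\alpha_0>0$. Let $D_l$ be the
circulant matrix with eigenvalue $((1+|m|)/N)^{1-\alpha_l}$ on the vector
$(e_m(t_i))_{i\le N}$, $-N/2<m\le N/2$. For a constant $c_1$ independent of $l$ and $N$,
\begin{equation}\label{A1}
\Sigma_l\preceq c_1D_l^{-1},\qquad |\Sigma_l^{-1}v|\le c_1|D_lv|\quad\text{for all }v\in\RR^N .
\end{equation}

Stationary errors whose spectral density is bounded away from zero and infinity satisfy
\fr{A1} with $\alpha_l=1$. The next lemma covers fractional Gaussian noise, with
$\alpha=2-2H$, and invertible long-memory fractional ARIMA processes.

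\begin{lemma}\label{lem:fgn}
Let a stationary sequence have autocovariance $b_0|h|^{-\alpha}+r(h)$ at lags $h\ne0$, where
$0<\alpha<1$, $b_0>0$ and $\sum|r(h)|<\infty$. If its spectral density is bounded away from
zero, then its covariance matrices satisfy \fr{A1} with $\alpha_l=\alpha$.
\end{lemma}

Model \fr{model} with independent errors was studied by Benhaddou, Pensky and Picard~(2013).
Benhaddou~(2017) allowed the memory parameter to change from profile to profile, and argued
that the rates of convergence are set by the weakest memory, that is, by
$\alpha^*=\max_l\alpha_l$. That paper asks all eigenvalues of $\Sigma_l$ to be of order
$N^{1-\alpha_l}$. For a stationary sequence the smallest eigenvalue is at most the variance,
so we use \fr{A1} instead. In this literature, as in Hall and Hart~(1990), Wang~(1996) and
Benhaddou et al.~(2014), the data have infinite precision and long memory is purely a cost.

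With independent Gaussian errors, a sign carries at most a fraction $2/\pi$ of the Fisher
information of the observation. Binary regression is then asymptotically equivalent to a
Gaussian experiment less informative than the original one (Grama and Nussbaum~(1998)).
For recent work on one-bit data with independent errors, see Kipnis and Duchi~(2022) and Hill
and Slawski~(2026). Zhu and Lafferty~(2018) quantize the estimator rather than the data.

Under long memory, the closest earlier result is the reduction principle of Dehling and
Taqqu~(1989). It implies that a \emph{constant} signal can be estimated from the proportion of
positive signs with the asymptotic variance of the sample mean. Beran~(1991) proved the
corresponding fact for M-estimators of location; see also Koul and Surgailis~(1997) and, for
kernel smoothers, Beran et al.~(2003). These results suggested our question. They compare
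particular estimators, and do not compare the experiments. Schmidt-Hieber~(2014) proved
asymptotic equivalence of discrete and continuous regression under fractional noise, with
unquantized data.

The aim of this paper is to show that under long memory the signs can replace the data for
every statistical purpose, and to find when they are sufficient. We construct from $S$ a
synthetic data set whose law is close to that of $Y$ in total variation, uniformly over an
anisotropic Besov ball. We also prove a lower bound on the distance from sufficiency that
matches up to a logarithmic factor. For one profile and a very smooth signal, slightly more
than $N^{\alpha}$ bits carry all the information in the $N$ real observations.

The proof does not use Hermite expansions. Its key step is that conditioning on the signs
pins the Gaussian field. After a harmless truncation, the conditional covariance has norm at
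most $d$ times a logarithmic factor, for every sign pattern and every value of the signal,
although the unconditional covariance has norm of order $N^{1-\alpha_l}$. Because the bound
is uniform, an estimate of the signal can be substituted without sample splitting.

\section{Estimation Algorithm.}

We regard arrays in $\RR^{N\times M}$ as vectors. Let $\Sigma$ and $D$ be the block-diagonal
matrices with blocks $\Sigma_l$ and $D_l$. The $L^2$-norm is $\|\cdot\|$. The letters $c,C$
denote positive constants that depend only on the constants in our assumptions, and never on
$M$, $N$, $d$ or the individual $\alpha_l$. We take $N$ larger than such a constant. Put
\[
L=\ln(MN),\qquad \Lambda=\lceil L^{1/\alpha_0}\rceil,\qquad
I_k=N^{\alpha^*}k^{1-\alpha^*},\qquad \delta_k=I_k/N .
\]
Up to constants, $I_k$ is the Fisher information that a profile with the weakest memory
carries about a Fourier coefficient of the blurred signal at frequency $k$.

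\medskip\noindent
{\bf The latent field.} The square root is operator monotone, so \fr{A1} gives
\begin{equation}\label{equiv}
c_1^{-1}D\preceq\Sigma^{-1}\preceq c_1D\preceq c_1\,\mathrm{Id}.
\end{equation}
Let $\tau^2=1/(2c_1)$ and
$Q=(\Sigma-\tau^2\mathrm{Id})^{-1}=(\mathrm{Id}-\tau^2\Sigma^{-1})^{-1}\Sigma^{-1}$. Then
\begin{equation}\label{Q}
c_1^{-1}D\preceq Q\preceq2c_1D,\qquad |Qv|\le2c_1|Dv| .
\end{equation}
We may write $Y=W+\tau\varepsilon$, where $W\sim N(\theta,Q^{-1})$ and
$\varepsilon\sim N(0,\mathrm{Id})$ are independent.

For $n\ge\Lambda$, divide the recorded sites into groups $B$ of consecutive recorded sites,
with $\Lambda\le|B|<2\Lambda$. For a large constant $R_0$, define the convex set
\[
G=\Big\{w:\ \sum_{i\in B}w_{il}^2\le R_0^2|B|\ \text{ for all $B$ and $l$}\Big\}.
\]
For $\vartheta\in\RR^{N\times M}$, let $\mu_{\vartheta,S}$ be the probability measure with
density proportional to
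\begin{equation}\label{mu}
\exp\Big\{-\tfrac12(w-\vartheta)^TQ(w-\vartheta)\Big\}
\prod_{l}\prod_{i\ \mathrm{recorded}}\Phi(S_{il}w_{il}/\tau)\ \II(w\in G),
\end{equation}
where $\Phi$ is the standard normal distribution function. Let $\bar w(\vartheta,S)$ be its
mean. At the true value $\vartheta=\theta$, this is the law of $W$ given $S$ and
$\{W\in G\}$. Its dependence on $\vartheta$ is controlled by the norm
\[
\tn{v}^2=v^TD\,(D+d^{-1}\mathrm{Id})^{-1}Dv .
\]
Below, $\KL$ is the Kullback divergence and $\mathcal W_2$ the quadratic Wasserstein distance.

\begin{lemma}\label{lem:pin}
Let A.1 hold and $n\ge\Lambda$. For every sign pattern $S$ and all $\vartheta,\vartheta'$,
\begin{gather}
\KL(\mu_{\vartheta,S},\mu_{\vartheta',S})\le C\Lambda\,\tn{\vartheta-\vartheta'}^2,\label{KL}\\
|\bar w(\vartheta,S)-\bar w(\vartheta',S)|\le\mathcal W_2(\mu_{\vartheta,S},\mu_{\vartheta',S})
\le C\Lambda\sqrt d\,\tn{\vartheta-\vartheta'}.\label{W2}
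\end{gather}
\end{lemma}

\noindent
{\bf The smoother.} The blur is taken to be regular smooth.

\medskip\noindent
{\bf Assumption A.2.} The kernel is real, and for some $\nu\ge0$ and $K_1,K_2>0$ its Fourier
coefficients in $t$ satisfy
\[
K_1(1+|m|)^{-2\nu}\le|g_m(x)|^2\le K_2(1+|m|)^{-2\nu}\quad\text{for all $m$ and $x$}.
\]

We read \fr{model} as $\theta_{il}=\sum_mg_m(x_l)f_m(x_l)e_m(t_i)$, so that regression,
$g_m\equiv1$, is included. With the smoothness indices $s_1,s_2$ of Assumption A.3 below, set
\[
s=s_1+\nu,\qquad K=(MN^{\alpha^*})^{1/(2s+\alpha^*)},\qquad
J_k=(K/k)^{(2s+\alpha^*)/(2s_2+1)} .
\]
We run the algorithm when, for a large constant $C_0$,
\begin{equation}\label{run}
n\ge C_0\Lambda I_K .
\end{equation}
This implies $n\ge\Lambda$ and $K<N/2$. Let $\hat v_m\in\mathbb C^M$ be the unitary discrete
Fourier transform of an array $v$ in the index $i$. For $1+|m|\le K$, let $V_m$ be the span of
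the vectors $(g_m(x_l)e_r(x_l))_{l\le M}$ with $|r|\le J_{1+|m|}$. For all other $m$, let
$V_m=\{0\}$. Let $P$ be the projection onto $\{v:\hat v_m\in V_m\text{ for all }m\}$ that is
orthogonal for the inner product $v^TDv'$. At each frequency, $P$ is a weighted least squares
fit across the profiles.

\medskip\noindent
{\bf The synthetic data.} The algorithm has three steps.
\begin{enumerate}
\item Solve $\hat\theta=P\,\bar w(\hat\theta,S)$ by iteration. Lemma \ref{lem:fix} shows that
the iteration is a contraction.
\item Draw $W^*$ from $\mu_{\hat\theta,S}$.
\item Draw $Y^*$ from $N(W^*,\tau^2\mathrm{Id})$, conditioned to have the signs $S$ at the
recorded sites.
\end{enumerate}
Any procedure designed for $Y$ can now be applied to $Y^*$. The first step is a smoothed EM
iteration in the spirit of Silverman et al.~(1990). Imputing latent Gaussian variables is
standard in probit models (Albert and Chib~(1993)).

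\section{Convergence rates and asymptotic optimality.}

Let $\beta_{j_1,k_1,j_2,k_2}$ be the coefficients of $f$ in the tensor product of two
periodized Meyer bases, in which level $-1$ consists of the constant function. Put
$s_i^*=s_i+1/2-1/p$.

\medskip\noindent
{\bf Assumption A.3.} For some $s_1>0$ with $s=s_1+\nu>1/2$, and some $s_2>1/2$,
$2\le p\le\infty$, $1\le q\le\infty$ and $A>0$, the function $f$ lies in
\[
\Theta=B^{s_1,s_2}_{p,q}(A)=\bigg\{f:\ \Big(\sum_{j_1,j_2}2^{(j_1s_1^*+j_2s_2^*)q}
\Big(\sum_{k_1,k_2}|\beta_{j_1,k_1,j_2,k_2}|^p\Big)^{q/p}\Big)^{1/q}\le A\bigg\}.
\]
When $M=1$, we keep in $\Theta$ only the functions of $t$ alone, and write $\alpha=\alpha^*$.

\medskip
We use two standard consequences of the fact that Meyer wavelets are band-limited and
localized. First, the Fourier coefficients $f_{mr}$ of $f\in\Theta$ satisfy
\begin{equation}\label{B1}
\sum_{1+|m|\ge k}\ \sum_{1+|r|\ge j}|f_{mr}|^2\le Ck^{-2s_1}j^{-2s_2},\qquad k,j\ge1 .
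\end{equation}
Summing over dyadic blocks then gives $\max|\theta_{il}|\le C$. Second,
$B^{s_1,s_2}_{p,q}(A)$ contains every real trigonometric polynomial with degrees at most $2k$
and $2j$ that is bounded by $ck^{-s_1}j^{-s_2}$.

We measure the loss of information by a version of the insufficiency of Le Cam~(1974),
\[
\eta=\inf_{\mathcal K}\ \sup_{f\in\Theta}\ \EE_f\,
\TV\big(\PP_f(Y\in\cdot\mid S),\ \mathcal K(S,\cdot)\big).
\]
Here $\TV$ is the total variation distance, and the infimum is over Markov kernels that do not
depend on $f$. We call $S$ \emph{asymptotically sufficient} if $\eta\to0$. Since $S$ is a
function of $Y$, the Le Cam distance between the two experiments, measured in $\TV$, is at
most $\eta$. The order of $\eta$ is given by
\begin{equation}\label{Delta}
\Delta=\max_{1\le k\le N,\ 1\le j\le M}\
\min\Big\{1,\frac{I_k}{n}\Big\}\ \min\big\{kj,\ MI_k\,k^{-2s}j^{-2s_2}\big\},
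\end{equation}
where $k$ and $j$ are real. The second factor is the information that $Y$ can carry about the
frequencies of order $k$ in $t$ and $j$ in $x$. The first is the fraction of it that is lost.

\begin{theorem}\label{th:low}
Let A.1--A.3 hold, and let $\alpha_l=\alpha^*$ for at least $c_0M$ profiles, where $c_0>0$ is
a constant. Then
\[
\eta\ge c\,\min\{1,\sqrt\Delta\}.
\]
\end{theorem}

The upper bound rests on the accuracy of the first step of the algorithm.

\begin{lemma}\label{lem:fix}
Let A.1--A.3 and \fr{run} hold, with $R_0$ and then $C_0$ chosen large enough. For every $S$,
the map $\vartheta\mapsto P\bar w(\vartheta,S)$ is a contraction with constant $1/2$ for
$\tn{\cdot}$. For every $f\in\Theta$,
\[
\PP_f(W\notin G)\le(MN)^{-4},\qquad
\EE_f\big[\tn{\hat\theta-\theta}^2\,\II(W\in G)\big]\le CL^4\Delta .
\]
\end{lemma}

\begin{theorem}\label{th:up}
Let A.1--A.3 hold, with arbitrary $\alpha_1,\dots,\alpha_M\in[\alpha_0,1]$. Then
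\begin{equation}\label{upper}
\eta\le C\,L^{2+1/(2\alpha_0)}\sqrt\Delta .
\end{equation}
Under \fr{run}, the kernel $S\mapsto Y^*$ attains this bound. Moreover, under \fr{run}, if
$T:\RR^{N\times M}\to L^2$ has Lipschitz constant $\lambda$ and takes values in a ball of
fixed radius, then for all $f\in\Theta$,
\begin{equation}\label{transfer}
\big(\EE_f\|T(Y^*)-f\|^2\big)^{1/2}\le\big(\EE_f\|T(Y)-f\|^2\big)^{1/2}
+C\lambda\Lambda L^2\sqrt{d\Delta}+C(MN)^{-2}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let the assumptions of Theorem \ref{th:low} hold with a fixed $\alpha^*<1$, and let
$N\to\infty$.

{\rm(i)} If $M=1$ and $n\asymp N^\gamma$, then $S$ is asymptotically sufficient if and only if
\[
\gamma>\alpha\,\max\Big\{\frac{2s+2}{2s+\alpha},\ \frac{2s}{2s+\alpha-1}\Big\}.
\]
For $n=N$, this condition is $s>\alpha/(2-2\alpha)$.

{\rm(ii)} If $n=N$ and $M\asymp N^\kappa$ with $\kappa\ge\alpha^*/(2s_2)$, then $S$ is
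asymptotically sufficient if and only if
\[
\kappa<\min\Big\{2s-1,\ \ \frac{2s(1-\alpha^*)-\alpha^*}{2-\alpha^*},\ \
(2s_2+1)(1-\alpha^*)-\alpha^*\Big\}.
\]
\end{corollary}

Fewer bits are needed if one only wants to preserve the quadratic risk. Let $R(Y)$ and $R(S)$
denote $\inf_{\tilde f}\sup_{f\in\Theta}\EE_f\|\tilde f-f\|^2$, the infimum being over
estimators based on $Y$ and on $S$, respectively.

\begin{theorem}\label{th:pinsker}
Let A.1--A.3 hold with $M=1$, $p=q=2$ and a fixed $\alpha<1$. Put
$n_0=N^{\alpha(2s+1)/(2s+\alpha)}$. There is a constant $C_1$ such that, as $N\to\infty$,
\[
\frac{R(S)}{R(Y)}\to1\quad\text{if }\ n\ge n_0(\ln N)^{C_1},\qquad\qquad
\frac{R(S)}{R(Y)}\to\infty\quad\text{if }\ n=o(n_0).
\]
In particular, the ratio tends to one whenever $n=N$.
\end{theorem}

\begin{remark}{\rm
{\bf(i)} For every loss with values in $[0,1]$, the Bayes and minimax risks based on $S$
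exceed those based on $Y$ by at most $\eta$. Tests and confidence sets therefore transfer as
well as estimators. For every prior, the expected total variation distance between the
posteriors given $Y$ and given $S$ equals
$\EE\,\TV(\PP_f(Y\in\cdot\mid S),\PP(Y\in\cdot\mid S))$, which is at most $2\eta$.

\noindent{\bf(ii)} The cost of quantization depends on the memory parameters only through
$\alpha^*$, wherever the corresponding profiles lie. If a positive fraction of the profiles
have short memory, then $\Delta\ge1$ and sufficiency fails, however smooth $f$ is.

\noindent{\bf(iii)} For one profile with fractional Gaussian noise and $n=N$, the condition is
$s>(1-H)/(2H-1)$. It holds for every $s>1/2$ when $H\ge3/4$. For an $N\times N$ image with
$H=0.8$ and all signs recorded, it is $s>5/3$ and $s_2>2/3$.

\noindent{\bf(iv)} The bound on the Le Cam distance also holds for any finer record from which
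$S$ can be computed, such as clipped data. For $p<2$, Theorem \ref{th:up} applies through the
embedding into $B^{s_1^*,s_2^*}_{2,q}(A)$, provided these indices satisfy A.3. We do not claim
that the resulting bound is sharp.

\noindent{\bf(v)} The converse in Corollary \ref{cor} concerns sufficiency. Le Cam equivalence
is a weaker property, and we do not determine its exact threshold. The algorithm uses $\Sigma$
and the parameters of $\Theta$. Some knowledge of the noise is unavoidable, since the law of
$S$ does not change when $f$ and $\xi$ are multiplied by the same positive number.
}\end{remark}

\section{Proofs.}

\subsection{Proof of the lower bounds.}

{\bf Proof of Theorem \ref{th:low}.} Let $\mathcal L=\{l:\alpha_l=\alpha^*\}$, and let
$d_0\ge3$ be a large constant. The expression in \fr{Delta} changes by a bounded factor when
$k$ or $j$ is doubled. It is therefore at least $c\Delta$ for some powers of two $k\le N/d_0$
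and $j\le\max\{1,M/2\}$. Fix these, and write $\delta=\delta_k$.

\medskip\noindent
\underline{\bf The prior.} Let $\psi_1,\dots,\psi_k$ be the periodized Meyer wavelets of level
$\log_2k$, and $\varphi_1,\dots,\varphi_j$ the periodized scaling functions of level $\log_2j$.
Their frequencies satisfy $k/3\le|m|\le4k/3$ and $|r|<2j/3$, respectively. Hence both systems
are also orthonormal for the uniform measures on the design grids. We have
$\sum|\psi_{k_1}|\le C\sqrt k$ and $\sum|\varphi_{k_2}|\le C\sqrt j$. The Fourier transform
$\hat\varphi$ of the scaling function equals one on $[-1/3,1/3]$, so
\begin{equation}\label{phi}
\sum_{k_2}\varphi_{k_2}(x)^2=\sum_{r_0\bmod j}\Big|\sum_{r\equiv r_0}\hat\varphi(r/j)e_r(x)\Big|^2
\ge\#\{r_0:|r_0|\le j/3\}\ge j/3 .
\end{equation}
Let the $u_{k_1k_2}$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$, and put
\[
f=\rho\sum_{k_1,k_2}u_{k_1k_2}\psi_{k_1}(t)\varphi_{k_2}(x),\qquad
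\rho^2=\min\Big\{ck^{-2s_1-1}j^{-2s_2-1},\ \frac{k^{2\nu}}{MI_k}\Big\}.
\]
For small $c$, all these functions lie in $\Theta$. The array $\theta$ is linear in $u$. By
A.2, for every real $u$ its columns $\theta_l$ satisfy
\begin{equation}\label{cols}
|\theta_l|^2\asymp Nk^{-2\nu}\rho^2\sum_{k_1}\Big(\sum_{k_2}u_{k_1k_2}\varphi_{k_2}(x_l)\Big)^2,
\qquad|\theta|^2\asymp MNk^{-2\nu}\rho^2|u|^2 .
\end{equation}
Put $\mathcal E=MNk^{-2\nu}\rho^2kj$. Under the prior, $|\theta|^2\le C\mathcal E$. Since
$d\delta\asymp I_k/n$,
\begin{equation}\label{target}
\min\{1,d\delta\}\,\delta\,\mathcal E\ge c\Delta .
\end{equation}

Draw $u$ from the prior and then $S$ from the model. Given $S$, draw $u'$ from the posterior,
independently of $u$. Let $f',\theta'$ correspond to $u'$, and put $h=\theta-\theta'$ and
$b=\Sigma^{-1}h$. The pairs $(f,S)$ and $(f',S)$ have the same law, so the triangle inequality
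gives
\begin{equation}\label{two}
2\eta\ge\EE\,\TV\big(\PP_f(Y\in\cdot\mid S),\ \PP_{f'}(Y\in\cdot\mid S)\big).
\end{equation}

By \fr{equiv} and \fr{cols}, the Fisher information matrix $\mathcal J$ of $Y$ about $u$ has
norm at most $C\delta MNk^{-2\nu}\rho^2\le C$. The prior has information matrix
$\pi^2\mathrm{Id}$. The van Trees inequality (Gill and Levit~(1995)) gives, for every vector
$z\neq0$,
\begin{equation}\label{vt}
\tfrac12\EE\big(z^T(u-u')\big)^2=\EE\Var(z^Tu\mid S)\ge\EE\Var(z^Tu\mid Y)
\ge\frac{|z|^4}{z^T\mathcal Jz+\pi^2|z|^2}\ge c|z|^2 .
\end{equation}
With \fr{cols} and \fr{phi}, this yields $\EE\sum_{l\in\mathcal L}|h_l|^2\ge c\mathcal E$. As
$|h|^2\le C\mathcal E$ always, there is a constant $c_2>0$ such that
\begin{equation}\label{spread}
\PP\Big(\sum_{l\in\mathcal L}|h_l|^2\ge c_2\mathcal E\Big)\ge c_2 .
\end{equation}
All frequencies of $h_l$ are of order $k$. So \fr{A1}, \fr{equiv} and the Cauchy--Schwarz
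inequality give
\begin{equation}\label{band}
b_l^Th_l\asymp\delta|h_l|^2,\qquad|b_l|\asymp\delta|h_l|,\qquad l\in\mathcal L .
\end{equation}

For fixed $(u,u',S)$, let $\sigma^2$ be the variance of $b^TY$ under $\PP_f(\cdot\mid S)$. We
show, in two cases, that
\begin{equation}\label{sigma}
\PP(\sigma^2\ge c\Delta)\ge c_2/2 .
\end{equation}

\noindent
\underline{\bf The case $d<d_0$.} Given $(W,S)$, the $Y_{il}$ are independent. At a site that
is not recorded, the variance is $\tau^2$. At a recorded site, $Y_{il}$ is truncated normal,
and by Mills' ratio its density is at most $C(1+(S_{il}W_{il}/\tau)_-)$. A density bounded by
$a$ has variance at least $1/(12a^2)$. Also $(S_{il}W_{il}/\tau)_-\le|\varepsilon_{il}|$,
because $S_{il}Y_{il}\ge0$. Put $\zeta_{il}=1+\EE_f(\varepsilon_{il}^2\mid S)$. The
inequalities of Jensen and Cauchy--Schwarz give
\[
\sigma^2\ge c\sum_{i,l}\frac{b_{il}^2}{\zeta_{il}}\ge\frac{c\,|b|^4}{\sum_{i,l}b_{il}^2\zeta_{il}} .
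\]
We have $\EE\zeta_{il}^2\le C$. Each entry of $\Sigma^{-1}\theta$ is a linear form in
independent, identically distributed, bounded symmetric variables, so its $L^4$- and
$L^2$-norms are comparable. Since $\theta'$ has the same law as $\theta$,
\[
\EE\sum_{i,l}b_{il}^2\zeta_{il}\le C\sum_{i,l}(\EE b_{il}^4)^{1/2}
\le C\,\EE|\Sigma^{-1}\theta|^2\le C\delta^2\mathcal E .
\]
On the event in \fr{spread}, $|b|^2\ge c\delta^2\mathcal E$ by \fr{band}. By Markov's
inequality, $\sigma^2\ge c\delta^2\mathcal E$ with probability at least $c_2/2$. As $d<d_0$,
\fr{target} gives \fr{sigma}.

\medskip\noindent
\underline{\bf The case $d\ge d_0$.} The conditional variance of $b^TY$ given the real values
of $Y$ at the recorded sites is a constant, and it is at most $\sigma^2$. Hence
\[
\sigma^2\ge\sum_{l\in\mathcal L}\min_a\,(b_l-a)^T\Sigma_l(b_l-a),
\]
where $a$ runs over vectors supported on the recorded sites. Fix $l\in\mathcal L$ with
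$h_l\ne0$, and such a vector $a$. If $a^Th_l\le b_l^Th_l/2$, then
\[
(b_l-a)^T\Sigma_l(b_l-a)\ge\frac{((b_l-a)^Th_l)^2}{h_l^T\Sigma_l^{-1}h_l}
\ge\frac{b_l^Th_l}4\ge c\delta|h_l|^2 .
\]
Suppose instead that $a^Th_l>b_l^Th_l/2$. The recorded points are $d/N$-separated on the
circle. So the large sieve inequality (Montgomery~(1978)) gives, for every trigonometric
polynomial $F$ of degree at most $2k$,
\begin{equation}\label{sieve}
\sum_{i\ \mathrm{recorded}}|F(t_i)|^2\le C(k+N/d)\|F\|^2 .
\end{equation}
Thus $(a^Th_l)^2\le C(k/N+1/d)|a|^2|h_l|^2$, and \fr{band} gives
$|a|^2\ge c\min\{d,N/k\}\delta^2|h_l|^2$. Here $c$ does not depend on $d_0$, and
$\min\{d,N/k\}\ge d_0$. For large $d_0$ we therefore have $|a|\ge2|b_l|$. Using \fr{equiv} and
$\delta\ge k/N$,
\[
(b_l-a)^T\Sigma_l(b_l-a)\ge\frac{|a|^2}{4c_1}\ge c\min\{1,d\delta\}\,\delta|h_l|^2 .
\]
The last bound thus holds for every $a$. Now \fr{spread} and \fr{target} give \fr{sigma}.

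\medskip\noindent
\underline{\bf Conclusion.} The measure $\PP_f(Y\in\cdot\mid S)$ is a Gaussian measure
restricted to a convex set. So $Z=-b^TY$ has a log-concave law under it. The other measure in
\fr{two} has density $e^Z/\EE e^Z$ with respect to it. A log-concave variable with variance
$\sigma^2$ has density at most $1/\sigma$ and satisfies $\PP(Z\le\EE Z)\ge1/e$ (Lov\'asz and
Vempala~(2007), Lemmas 5.4 and 5.5). By Jensen's inequality, the total variation distance in
\fr{two} is
\[
\EE\Big(1-\frac{e^Z}{\EE e^Z}\Big)_+\ge\EE\big(1-e^{Z-\EE Z}\big)_+
\ge\Big(\frac1e-\frac14\Big)\big(1-e^{-\sigma/4}\big).
\]
Together with \fr{sigma}, this proves the theorem. $\Box$

\medskip\noindent
{\bf Lower bounds for Theorem \ref{th:pinsker}.} Here $M=1$ and $n_0=I_K=K^{2s+1}$. Take the
prior above with $j=1$ and $k\asymp K$, so that $\rho^2\asymp K^{-2s_1-1}$. By \fr{vt},
$R(Y)\ge ck\rho^2$. Next take $k\asymp n^{1/(2s+1)}$ and $\rho^2=ck^{-2s_1-1}$. The real values
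of $Y$ at the recorded sites have covariance at least $c_1^{-1}\mathrm{Id}$. By \fr{sieve},
their information matrix for $u$ has norm at most $Cnk^{-2\nu}\rho^2\le C$. The van Trees
inequality gives $R(S)\ge ck\rho^2$. Thus
\begin{equation}\label{risklow}
R(Y)\ge cK^{-2s_1},\qquad R(S)\ge cn^{-2s_1/(2s+1)} .
\end{equation}

\subsection{Proof of the upper bounds.}

We use the inequalities of Brascamp--Lieb and Talagrand in the following form (Brascamp and
Lieb~(1976), Bobkov and Ledoux~(2000)). Let $\mu$ have density $e^{-U}$ on a convex set, and
let $\nabla^2U\succeq\mathcal H$ on that set, for a fixed positive definite matrix
$\mathcal H$. Then, for every probability measure $\mu'$,
\begin{equation}\label{BL}
\operatorname{Cov}(\mu)\preceq\mathcal H^{-1},\qquad
\mathcal W_2^2(\mu',\mu)\le2\KL(\mu',\mu)/\lambda_{\min}(\mathcal H).
\end{equation}
If $d\mu'/d\mu$ is proportional to $e^{z^Tw}$, then
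\begin{equation}\label{tilt}
\KL(\mu',\mu)\le\tfrac12z^T\mathcal H^{-1}z .
\end{equation}
Indeed, the divergence equals $\int_0^1t\Var_t(z^Tw)\,dt$, where $\Var_t$ refers to $\mu$
tilted by $e^{tz^Tw}$, and the covariance bound holds for every tilt.

\medskip\noindent
{\bf Proof of Lemma \ref{lem:pin}.} Choose any site $z_B$ in each group $B$. We first show that
for $v\in\RR^N$ and every $l$,
\begin{equation}\label{poinc}
|v|^2\le C\Lambda d\,\Big(v^TD_lv+\sum_Bv_{z_B}^2\Big).
\end{equation}
Read indices modulo $N$. Put $(\mathsf T_rv)_i=v_{i+r}$ and
$(\mathsf A_rv)_i=r^{-1}(v_i+\dots+v_{i+r-1})$. The Fourier transform gives
\begin{equation}\label{shift}
|v-\mathsf T_rv|^2\le C|r|^{1-\alpha_l}\,v^TD_lv .
\end{equation}
Let $r_*$ be the largest power of two not exceeding $\Lambda d$. An arc of $r\le r_*$
consecutive sites contains at most two of the $z_B$. Hence
$\sum_B(\mathsf A_ry)_{z_B}^2\le2|y|^2/r$ for every $y$. Now
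$\mathsf A_rv-\mathsf A_{2r}v=\frac12\mathsf A_r(v-\mathsf T_rv)$. Summing over the powers of
two $r<r_*$, we get
\begin{equation}\label{chain}
\Big(\sum_B(v-\mathsf A_{r_*}v)_{z_B}^2\Big)^{1/2}
\le C\sum_rr^{-\alpha_l/2}(v^TD_lv)^{1/2}\le C(v^TD_lv)^{1/2}.
\end{equation}
Consecutive chosen sites are at most $5\Lambda d$ apart. If $i$ lies between $z_B$ and the next
chosen site, then
\[
v_i^2\le2(\mathsf A_{r_*}v)_{z_B}^2+\frac2{r_*}\sum_{|r|\le5\Lambda d}(v_i-v_{i+r})^2 .
\]
Summing over $i$ and applying \fr{shift} and \fr{chain} proves \fr{poinc}.

Let $U$ be minus the logarithm of \fr{mu}. If $w\in G$, then for every $l$ each group contains
a site with $|w_{il}|\le R_0$. The function $(-\ln\Phi)''$ is positive and continuous, so it is
bounded below on $[-R_0/\tau,R_0/\tau]$. Apply \fr{poinc} with these sites and use \fr{Q}. This
gives, for every $S$ and $\vartheta$,
\[
\nabla^2U(w)\succeq\frac c\Lambda\,\mathcal H_0\quad\text{for all }w\in G,\qquad
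\text{where }\mathcal H_0=D+d^{-1}\mathrm{Id}.
\]
The two measures in the lemma differ by the tilt $z=Qv$, with $v=\vartheta-\vartheta'$. Write
$v=v_1+v_2$, where $v_1$ is the projection of $v$ onto the eigenspaces of $D$ with eigenvalue
at most $1/d$. By \fr{Q},
\[
|\mathcal H_0^{-1/2}Qv_1|^2\le d|Qv_1|^2\le Cd|Dv_1|^2\le C\tn{v}^2,\qquad
|\mathcal H_0^{-1/2}Qv_2|^2\le2c_1v_2^TQv_2\le C\tn{v}^2 .
\]
So \fr{tilt} gives \fr{KL}. Since $\lambda_{\min}(\mathcal H_0)\ge1/d$, \fr{BL} then gives
\fr{W2}. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:fix}.} We begin with the set $G$. Let $a\in\RR^N$ be a unit vector
supported on $r$ sites. Its discrete Fourier coefficients satisfy $|\hat a_m|^2\le r/N$.
Therefore
\[
a^TD_l^{-1}a\le r^{1-\alpha_l}+\frac rN\sum_{1+|m|\le N/r}\Big(\frac N{1+|m|}\Big)^{1-\alpha_l}
\le Cr^{1-\alpha_0}.
\]
By \fr{Q}, the covariance of $(W_{il})_{i\in B}$ has trace at most $C|B|$ and norm at most
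$C|B|^{1-\alpha_0}$. The means $\theta_{il}$ are bounded. For large $R_0$, Gaussian
concentration shows that each constraint defining $G$ fails with probability at most
$\exp(-cR_0^2\Lambda^{\alpha_0})\le(MN)^{-5}$. There are at most $MN$ constraints.

Next we prove the contraction property. Put $\omega_m=\min\{1,d\delta_{1+|m|}\}$, and let
$[v]_m^2$ be the contribution of frequency $m$ to $v^TDv$. The eigenvalues of $D$ at this
frequency are at most $\delta_{1+|m|}$, so
\begin{equation}\label{freq}
\tn{v}^2\le\sum_m\omega_m[v]_m^2,\qquad[v]_m^2\le\delta_{1+|m|}|\hat v_m|^2 .
\end{equation}
Neither $P$ nor $\mathrm{Id}-P$ increases any $[\cdot]_m$, and $P$ annihilates the frequencies
with $1+|m|>K$. Hence $\tn{Pv}\le\sqrt d\,\delta_K|v|$. By \fr{W2}, the map in the lemma has
Lipschitz constant at most $C\Lambda d\delta_K\le C\Lambda I_K/n$. Under \fr{run} this is at
most $1/2$.

The fixed point equation now gives
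$\tn{\hat\theta-\theta}\le2\tn{P\bar w(\theta,S)-\theta}$. Since
$\bar w(\theta,S)=\EE_f(W\mid S,\,W\in G)$, Jensen's inequality yields
\begin{equation}\label{bv}
\EE_f\big[\tn{\hat\theta-\theta}^2\,\II(W\in G)\big]\le4\,\EE_f\tn{PW-\theta}^2
=4\,\EE_f\tn{P(W-\theta)}^2+4\,\tn{P\theta-\theta}^2 .
\end{equation}
To bound the two terms, note that
\begin{equation}\label{balance}
MI_k\,k^{-2s}j^{-2s_2}=kj\,(J_k/j)^{2s_2+1}.
\end{equation}
The covariance of $W$ is at most $c_1D^{-1}$, so $\EE_f[P(W-\theta)]_m^2\le c_1\dim V_m$. By
\fr{freq} and \fr{balance}, the first term in \fr{bv} is at most
\[
C\sum_{k\le K,\ k\ \mathrm{dyadic}}\min\{1,I_k/n\}\,k\min\{M,J_k\}\le CL\Delta .
\]

For the second term, delete from $f$ the coefficients $f_{mr}$ for which $1+|m|\le K$ and
either $|r|\le J_{1+|m|}$ or $J_{1+|m|}\ge M$. Their contribution to $\theta$ is fixed by $P$,
because $V_m=\mathbb C^M$ in the latter case. Split the remaining coefficients into dyadic
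blocks $k\le1+|m|<2k$, $j\le1+|r|<2j$, and let $\theta^{k,j}$ be the contribution of a block to
$\theta$. In a block, each residue of $m$ modulo $N$ occurs at most $C\max\{1,k/N\}$ times, and
each residue of $r$ modulo $M$ at most $C\max\{1,j/M\}$ times. Sum first over $i$, apply A.2,
and then sum over $l$. By \fr{B1},
\begin{equation}\label{alias}
|\theta^{k,j}|^2\le C\max\{N,k\}\max\{M,j\}\,k^{-2s}j^{-2s_2}.
\end{equation}
Put $k'=\min\{k,N\}$ and $j'=\min\{j,M\}$. By \fr{freq},
\[
\tn{(\mathrm{Id}-P)\theta^{k,j}}^2\le C\min\{1,I_{k'}/n\}\,MI_{k'}\,k'^{-2s}j'^{-2s_2}\,
(k/k')^{1-2s}(j/j')^{1-2s_2}.
\]
Every nonempty block has $j'\ge cJ_{k'}$. Indeed, if $2k>K$, then $J_{k'}\le C$. Otherwise the
block contains a pair $(m,r)$ with $J_{1+|m|}<\min\{|r|,M\}$. By \fr{balance}, the last display
is therefore at most $C\Delta(k/k')^{1-2s}(j/j')^{1-2s_2}$. Since $s,s_2>1/2$, the triangle
inequality gives $\tn{P\theta-\theta}\le CL^2\sqrt\Delta$. $\Box$

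\medskip\noindent
{\bf Proof of Theorem \ref{th:up}.} If \fr{run} fails, take $k=\min\{K,N\}$ and $j=1$ in
\fr{Delta}. This gives $\Delta\ge c/\Lambda$, so \fr{upper} follows from $\eta\le1$.

Now assume \fr{run}. The law of $Y$ given $(W,S)$ is the kernel used in the third step of the
algorithm, and it does not depend on $f$. The law of $W$ given $S$ is a mixture in which
$\mu_{\theta,S}$ has weight $\PP_f(W\in G\mid S)$. Hence
\[
\EE_f\TV\big(\PP_f(Y\in\cdot\mid S),\PP(Y^*\in\cdot\mid S)\big)
\le\PP_f(W\notin G)+\EE_f\big[\TV(\mu_{\theta,S},\mu_{\hat\theta,S})\,\II(W\in G)\big].
\]
Lemma \ref{lem:pin} holds for every $S$ and every pair of arrays, so it applies to
$\hat\theta=\hat\theta(S)$. By Pinsker's inequality and Lemma \ref{lem:fix}, the right side is
at most $(MN)^{-4}+C\sqrt\Lambda L^2\sqrt\Delta$. Taking $k=j=1$ in \fr{Delta} shows that
$\Delta\ge1/N$, and \fr{upper} follows.

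Inequality \fr{transfer} involves only the marginal laws of $Y$ and $Y^*$, so we may couple
them. Given $S$ and $\{W\in G\}$, couple $W$ and $W^*$ optimally for $\mathcal W_2$. On
$\{W\notin G\}$, draw $W^*$ from $\mu_{\hat\theta,S}$ independently. Given $(S,W,W^*)$, the
laws of $Y$ and $Y^*$ live on the same convex set, have Hessian $\tau^{-2}\mathrm{Id}$, and
differ by the tilt $(W-W^*)/\tau^2$. By \fr{BL} and \fr{tilt}, they can be coupled with mean
squared distance at most $|W-W^*|^2$. Thus \fr{W2} and Lemma \ref{lem:fix} give
\[
\EE_f\big[|Y-Y^*|^2\,\II(W\in G)\big]\le C\Lambda^2d\,L^4\Delta .
\]
Bound $\|T(Y)-T(Y^*)\|$ by $\lambda|Y-Y^*|$ on $\{W\in G\}$, and by a constant otherwise. The
triangle inequality gives \fr{transfer}. $\Box$

\medskip\noindent
{\bf Proof of Corollary \ref{cor}.} In both cases $\Delta$ has the order of a power of $N$. By
Theorems \ref{th:low} and \ref{th:up}, $\eta\to0$ if and only if this power is negative.

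(i) If $n<I_K=K^{2s+1}$, then $\Delta\ge K$ and the stated condition fails. Otherwise
$k_n=(n/N^\alpha)^{1/(1-\alpha)}$ lies in $[K,N]$. The expression in \fr{Delta} increases on
$[1,K]$, is a power function on $[K,k_n]$, and decreases on $[k_n,N]$. Hence
$\Delta=\max\{K^{2s+2}/n,\ nk_n^{-2s}\}$, which gives the condition.

(ii) If $K>N$, then $\Delta\ge N$ and the stated condition fails. Otherwise, since $J_1\le CM$,
\fr{balance} shows that the best $j$ is of order $\max\{1,J_k\}$. The resulting expression is a
power function of $k$ on $[1,K]$ and on $[K,N]$. Evaluating it at $k=N$, $K$ and $1$ gives
\[
\Delta\asymp\max\big\{MN^{1-2s},\ \ N^{\alpha^*-1}K^{2-\alpha^*},\ \
N^{\alpha^*-1}(MN^{\alpha^*})^{1/(2s_2+1)}\big\}.
\]
These three terms give the three constraints. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:pinsker}.} Let $\mathcal A$ be the map $f\mapsto\theta$. If $f$
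satisfies \fr{B1} and has only frequencies $|m|\ge ck$, where $1\le k\le N$, then summing
\fr{alias} gives
\begin{equation}\label{tail}
|\mathcal Af|^2\le CNk^{-2s}.
\end{equation}
For $1\le k<N/2$, let $F_ky=N^{-1/2}\sum_{|m|\le k}\hat y_mg_m^{-1}e_m$. Its squared operator
norm is at most $Ck^{2\nu}/N$. By \fr{A1}, the variance of $F_kY$ is at most
$Ck^{2\nu+\alpha}N^{-\alpha}$. By \fr{B1} and \fr{tail}, its squared bias is at most
$Ck^{-2s_1}$. Taking $k=K$ and using \fr{risklow}, we get $R(Y)\asymp K^{-2s_1}$. The second
assertion now follows from \fr{risklow}.

For the first assertion, we construct an asymptotically minimax linear estimator with a small
operator norm and apply \fr{transfer}. The construction adapts the argument of Pinsker~(1980)
to a covariance that need not commute with the ellipsoid.

\medskip\noindent
\underline{\bf A finite-dimensional problem.} Put $L_0=\ln L$. Let $V$ and $V_0$ be spanned by
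the wavelet levels with $2^{j_1}\le KL$ and $2^{j_1}\le K/L_0$, respectively. Let $O$ and $O_0$
be the orthogonal projections onto $V\ominus V_0$ and $V_0$. In wavelet coordinates,
$\Theta\cap V=\{f^T\Omega f\le A^2\}$ for a positive diagonal matrix $\Omega$. Restrict
$\mathcal A$ to $V$ and put
\[
\Gamma=(\mathcal A^T\Sigma^{-1}\mathcal A)^{-1},\qquad X(y)=\Gamma\mathcal A^T\Sigma^{-1}y .
\]
When $f$ ranges over $V$, the statistic $X(Y)\sim N(f,\Gamma)$ is sufficient. By \fr{equiv},
$f^T\Gamma^{-1}f\asymp N^\alpha\sum_m(1+|m|)^{1-\alpha-2\nu}|f_m|^2$. The functions in the
range of $O$ have frequencies between $cK/L_0$ and $CKL$. Hence
\begin{equation}\label{gam}
\|O\Gamma^{1/2}\|_{\rm op}^2\le\gamma_0:=CN^{-\alpha}
\max\big\{(KL)^{2\nu+\alpha-1},(K/L_0)^{2\nu+\alpha-1}\big\}\le L^CK^{-2s_1-1}.
\end{equation}
By \fr{A1}, $|\Sigma^{-1}\mathcal Af|^2\le C(KL/N)^{1-\alpha}f^T\Gamma^{-1}f$ for $f\in V$. By
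duality,
\begin{equation}\label{gls}
|\Gamma^{-1/2}X(y)|^2\le C(KL/N)^{1-\alpha}|y|^2 .
\end{equation}

The function $\tr[(\Psi-O)\Pi(\Psi-O)^T+\Psi\Gamma\Psi^T]$ is strictly convex and coercive in
the matrix $\Psi$. It is affine in $\Pi$ on the compact convex set
$\{\Pi\succeq0,\ \tr\Omega\Pi\le A^2\}$. So it has a saddle point $(\Psi,\Pi)$, with
$\Psi=O\Pi(\Pi+\Gamma)^{-1}$ and value
\[
r(\Pi)=\tr\,O\big[\Gamma-\Gamma(\Pi+\Gamma)^{-1}\Gamma\big]O .
\]
Comparing with the matrices $ff^T$ shows that $\EE_f\|\Psi X(Y)-Of\|^2\le r(\Pi)$ on
$\Theta\cap V$. For any $\Pi'\succeq0$, $r(\Pi')$ is the Bayes risk for estimating $Of$ under
the prior $N(0,\Pi')$. It is concave in $\Pi'$ and vanishes at zero.

\medskip\noindent
\underline{\bf Comparison with $R(Y)$.} Obtain $\Pi_0$ from $\Pi$ by setting to zero the
eigenvalues of $\Omega^{1/2}\Pi\Omega^{1/2}$ that exceed $A^2K^{-1/2}$. There are at most
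$\sqrt K$ of them. The matrix $\Gamma[(\Pi_0+\Gamma)^{-1}-(\Pi+\Gamma)^{-1}]\Gamma$ has rank at
most $\sqrt K$ and lies between $0$ and $\Gamma$. By \fr{gam},
\[
r(\Pi)\le r(\Pi_0)+\sqrt K\gamma_0=r(\Pi_0)+o(K^{-2s_1}).
\]
Fix $\epsilon\in(0,1)$ and take the prior $N(0,(1-\epsilon)\Pi_0)$. Its Bayes risk is at least
$(1-\epsilon)r(\Pi_0)$. By Gaussian concentration, it gives mass at most
$\exp(-c\epsilon^2\sqrt K)$ to the complement of $\Theta$, and $\EE\|f\|^4\le C$. In the
definition of $R(Y)$ we may restrict to estimators with values in a fixed ball containing
$\Theta$. For these, the complement of $\Theta$ contributes $o(K^{-2s_1})$ to the Bayes risk.
Hence $R(Y)\ge(1-\epsilon)r(\Pi_0)-o(K^{-2s_1})$. As $\epsilon$ is arbitrary,
$r(\Pi)\le(1+o(1))R(Y)$.

\medskip\noindent
\underline{\bf The estimator.} Put $T_0y=\Psi X(y)+O_0F_{2K/L_0}y$. The matrix
$\Gamma^{-1/2}\Pi(\Pi+\Gamma)^{-1}\Gamma^{1/2}$ is symmetric with eigenvalues in $[0,1]$. So
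\fr{gam} and \fr{gls} show that the operator norm $\lambda$ of $T_0$ satisfies
\[
\lambda^2\le CN^{-1}K^{2\nu}\big(L^{2\nu}+L^{1-\alpha}L_0\big).
\]
For $f\in V$, the second part of $T_0Y$ is unbiased for $O_0f$ and has variance $o(K^{-2s_1})$.
For general $f\in\Theta$, the projection of $f$ onto $V$ lies in $\Theta$. The remainder
$f^\perp$ has $\|f^\perp\|^2=o(K^{-2s_1})$. By \fr{tail} and $2s>1$,
\[
\|T_0\mathcal Af^\perp\|^2\le CK^{-2s_1}\big(L^{-2s_1}+L^{1-\alpha-2s}L_0\big)=o(K^{-2s_1}).
\]
Thus $T_0Y$ has maximal risk $(1+o(1))R(Y)$. Let $T$ be $T_0$ followed by the projection onto a
fixed ball containing $\Theta$. This increases neither the risk nor the Lipschitz constant.

If $n\ge n_0L^{C_1}$ with $C_1$ large, then \fr{run} holds. By \fr{balance}, $\Delta\le K$.
Therefore
\[
\lambda^2\Lambda^2L^4d\,\Delta\le L^CK^{2\nu+1}/n=L^CK^{-2s_1}n_0/n=o(K^{-2s_1}).
\]
By \fr{transfer} and Jensen's inequality, the estimator $\EE(T(Y^*)\mid S)$ has maximal risk at
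most $(1+o(1))R(Y)$. Since $R(S)\ge R(Y)$, the proof is complete. $\Box$

\subsection{Proof of Lemma \ref{lem:fgn}.}

Put $\beta=1-\alpha$, and write $\Sigma$ and $D$ for the matrices of one profile. Here constants
may depend on the autocovariance, but not on $N$. Identify $\RR^N$ with the step functions on
the cells $(t_{i-1},t_i]$, and let $E$ be the orthogonal projection of $L^2(0,1)$ onto them.
Put $\mathcal Ru(x)=\int_0^1|x-y|^{-\alpha}u(y)\,dy$. Since
$\int_0^1\!\int_0^1|h+x-y|^{-\alpha}dx\,dy=|h|^{-\alpha}+O(|h|^{-\alpha-2})$, we have, on step
functions,
\begin{equation}\label{galerkin}
\Sigma=b_0N^\beta E\mathcal RE+\mathcal B,\qquad\|\mathcal B\|_{\rm op}\le C .
\end{equation}
The lower bound on the spectral density gives $\|\Sigma^{-1}\|_{\rm op}\le C$.

\medskip\noindent
\underline{\bf The first inequality in \fr{A1}.} Let $\mathcal F$ be the Fourier transform on
$\RR$. Then
\[
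\langle v,\mathcal Rv\rangle=C\int|\mathcal Fv(\omega)|^2|\omega|^{-\beta}d\omega
=C\sup\Big\{\langle v,F\rangle^2:\ \int|\mathcal FF(\omega)|^2|\omega|^\beta d\omega\le1\Big\}.
\]
Since $|\omega|^{-\beta}$ is locally integrable, the restrictions of these functions $F$ are
bounded in the Sobolev space $H^{\beta/2}(0,1)$. As $\beta/2<1/2$, extension by zero is bounded
on this space (Lions and Magenes~(1972), Chapter 1, Section 11), so it coincides with the
periodic Sobolev space. Hence
\[
\langle v,\mathcal Rv\rangle\le C\sum_{m\in\mathbb Z}(1+|m|)^{-\beta}|\langle v,e_m\rangle|^2 .
\]
For a step function, the squared Fourier coefficients in the residue class of $m$ modulo $N$
add up to $|\hat v_m|^2/N$. So
$N^\beta\langle v,\mathcal Rv\rangle\le C\langle v,D^{-1}v\rangle$. With \fr{galerkin} and
$D^{-1}\succeq\mathrm{Id}$, this gives $\Sigma\preceq CD^{-1}$.

\medskip\noindent
\underline{\bf The second inequality in \fr{A1}.} We claim that for every periodic
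$F\in H^\beta$ there is a $u\in L^2(0,1)$ with
\begin{equation}\label{solve}
\mathcal Ru=F\ \text{ on }(0,1),\qquad\|u\|\le C\|F\|_{H^\beta}.
\end{equation}
Rescale the interval to $(-1,1)$. Multiply $F$ by a smooth cutoff that equals one there and is
supported in $[-2,2]$, and call the result $F_0$. A constant multiple $u_0$ of the fractional
Laplacian of order $\beta$ of $F_0$ satisfies
\[
\int_\RR|z-y|^{-\alpha}u_0(y)\,dy=F_0(z),\qquad\|u_0\|\le C\|F\|_{H^\beta},\qquad
|u_0(y)|\le\frac{C\|F\|}{|y|^{1+\beta}}\quad\text{for }|y|\ge3 .
\]
The balayage formula of M.~Riesz (Riesz~(1938); see also Blumenthal et al.~(1961)) states that,
for $|z|<1<|y|$,
\[
|z-y|^{-\alpha}=\int_{-1}^1|z-x|^{-\alpha}\mathcal P(y,x)\,dx,\qquad
\mathcal P(y,x)=\frac{\sin(\pi\beta/2)}{\pi|x-y|}\Big(\frac{y^2-1}{1-x^2}\Big)^{\beta/2}.
\]
So $u(x)=u_0(x)+\int_{|y|>1}\mathcal P(y,x)u_0(y)\,dy$, $|x|<1$, solves the equation in
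\fr{solve}. It remains to bound its norm. If $|y|\ge3$ or $xy<0$, then
$\mathcal P(y,x)\le C(1-x^2)^{-\beta/2}$. This function is square integrable, and
$\int|u_0|\le C\|F\|_{H^\beta}$. In the remaining region,
$\mathcal P(y,x)\le C(a/a')^{\beta/2}/(a+a')$, where $a=|y|-1$ and $a'=1-|x|$. This kernel is
homogeneous of degree $-1$, and $\int_0^\infty a^{(\beta-1)/2}(1+a)^{-1}da<\infty$. It therefore
defines a bounded operator on $L^2(0,\infty)$ (Hardy et al.~(1952), Theorem 319). This proves
\fr{solve}.

The function $|x|^{-\alpha}$ differs from its translate by $h$ by $C|h|^\beta$ in $L^1(\RR)$.
Hence $\|(\mathrm{Id}-E)\mathcal R\|_{\rm op}\le CN^{-\beta}$, and the same bound holds for the
adjoint $\mathcal R(\mathrm{Id}-E)$. Given a step function $v$, let $F$ be the real
trigonometric polynomial of least degree with $F(t_i)=v_i$, taking a pure cosine at frequency
$N/2$. Then
\[
\|F\|_{H^\beta}\le CN^\beta\|Dv\|,\qquad\|EF-v\|\le N^{-1}\|F'\|\le C\|Dv\| .
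\]
Take $u$ from \fr{solve}, and put $y=(b_0N^\beta)^{-1}Eu$, so that $\|y\|\le C\|Dv\|$. By
\fr{galerkin},
\[
\Sigma y-v=(EF-v)-E\mathcal R(\mathrm{Id}-E)u+\mathcal By .
\]
Each term on the right has norm at most $C\|Dv\|$. Therefore
$\|\Sigma^{-1}v\|\le\|y\|+\|\Sigma^{-1}\|_{\rm op}\|\Sigma y-v\|\le C\|Dv\|$. $\Box$

\end{document}
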